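# One Marker Feature per Pair Suffices: Recovering Sparse Centers of Overlapping Spherical Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the centers of $K$ spherical Gaussians of variance $\sigma^2$ from $\mathrm{poly}(K)$ samples requires, in the worst case, Euclidean separation of order $\sigma\sqrt{\log K}$. We show that separation of order $\sigma$ is enough when it is visible in a single coordinate. Suppose that $\sigma$ is known, the weights are at least $1/\mathrm{poly}(K)$, and every two centers differ by at least $a$ in some coordinate, which may depend on the pair. Then $s$-sparse real centers in $\mathbb R^d$ can be recovered to error $\varepsilon\sigma$ from $K^{O(1+\sigma^2/a^2)}\,\mathrm{poly}(s/\varepsilon)\log d$ samples. For $a\le\sigma/2$, large $K$ and $s\ge\ln K$, the exponent is optimal up to a factor $O(\log(\sigma/a))$. If the centers have norm $O(\sigma\sqrt{\log K})$, a single-pass algorithm attains this bound without a warm start, in time polynomial in the sample size and nearly linear in $d$. The main step is a dimension-free lower bound on the smallest eigenvalue of a Gaussian kernel matrix.

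## 1. Introduction

Sparse cluster centers make it possible to cluster with fewer samples than dimensions. Yi et al. (2014) showed that one pass over $O(s\log d)$ points refines a good initial guess of $K$ sparse unit-norm centers, up to a residual error. Their guarantee needs small noise. It is void once $\sigma\ge1/\sqrt{5\ln(3K)}$.

This restriction reflects a general barrier. At separation of order $\sigma\sqrt{\log K}$, most points can be assigned to the correct cluster. Regev & Vijayaraghavan (2017) proved that at any smaller order of separation, even estimating the centers can require superpolynomially many samples.

Their hard instances spread each difference between centers thinly over many coordinates. The applications that motivate sparse clustering look different. Two topics are typically distinguished by some word, and two gene families by some motif. One such marker is too weak to label a point: for the centers $\sigma e_1,\ldots,\sigma e_K$, the accuracy of the best classifier tends to zero as $K$ grows. This leads to the question we study:

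*If every two centers differ by about one standard deviation in some feature, can the centers be recovered from polynomially many samples?*

We prove that they can, for spherical Gaussians with a common known variance and weights at least $1/\mathrm{poly}(K)$. The markers are unknown, and the nonzero entries of the centers are arbitrary real numbers. The result has three parts.

- Markers of size $\Omega(\sigma)$ give sample complexity $\mathrm{poly}(K,s,1/\varepsilon)\log d$. Markers of size $o(\sigma)$ do not, once $s\ge\ln K$.
- For centers of norm $O(\sigma\sqrt{\log K})$, the recovery takes polynomial time and one pass. For unit-norm centers, this norm condition holds throughout the range $\sigma\ge1/\sqrt{5\ln(3K)}$.
- For $s$-sparse centers, Euclidean separation $\Omega(\sigma\sqrt s)$ already provides such markers. Sparsity $s=o(\log K)$ therefore breaks the $\sqrt{\log K}$ barrier in every ambient dimension.

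Section 2 discusses earlier work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. The appendices contain all proofs.

## 2. Related work

**Clustering high-dimensional data** Azizyan et al. (2013) studied two Gaussians whose means have a sparse difference. Löffler et al. (2020) and Even et al. (2025) gave algorithms and evidence of computational limits for sparse clustering. These works aim to recover labels, which is generally impossible in our setting.

**Gaussian mixture model** Regev & Vijayaraghavan (2017) identified $\sigma\sqrt{\log K}$ as the Euclidean threshold for polynomial sample complexity. Our separation condition is implied by theirs and is strictly weaker. Liu & Li (2022) obtained polynomial time at separation $\sigma(\log K)^{1/2+c}$. Qiao et al. (2022) went below the threshold when the ambient dimension is $O(\log K/\log\log K)$. Hsu & Kakade (2013) need no large separation, but require linearly independent, well-conditioned centers.

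Our algorithm combines two known devices. One is the recursive compression of moment tensors, due to Liu & Li (2022) and developed by Diakonikolas & Kane (2024). The other is simultaneous diagonalization. What is new is the proof that moments of logarithmic order are well conditioned.

**Population recovery** The closest results concern $K$ binary strings observed through independent bit flips of fixed rate. The dependence on $K$ was reduced from $K^{O(\log K)}$ (Wigderson & Yehudayoff, 2012) to $K^{O(\log\log K)}$ (Lovett & Zhang, 2015), and then to a polynomial (De, Saks & Tang, 2016). By thresholding, this answers our question for centers in $\{0,a\}^d$.

Those arguments use the finite alphabet. Rounding does not reduce real centers to that case, because preserving the mixture to accuracy $1/\mathrm{poly}(K)$ requires a polynomially fine grid. Our use of analytic continuation follows the spirit of Polyanskiy et al. (2017) and De, O'Donnell & Servedio (2020).

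**Kernel matrices and adaptive measurements** Classical eigenvalue bounds for Gaussian kernel matrices deteriorate at least exponentially with the dimension (Narcowich & Ward, 1991). Our proof borrows adaptive photon counting from optical communication (Dolinar, 1973). It tracks the entropy of a posterior, as in localization schemes (Chen & Eldan, 2022). Both ideas appear only in the analysis.

## 3. High-dimensional Clustering as Iterated Compression of Moments

Let the data be independent draws from $\sum_{k=1}^K\mu_k\mathcal N(c_k,\sigma^2I_d)$, where $K\ge2$, every $\mu_k\ge\mu_0$, and every $c_k$ has at most $s$ nonzero entries. The case $s=d$ is allowed. We write $\|\cdot\|$ for the Euclidean norm and define
$$\|v\|_*=\max\Big\{\|v\|_\infty,\ \frac{\|v\|}{\sqrt{\ln(eK)}}\Big\}.$$
A set is *$a$-separated* if $\|c-c'\|_*\ge a$ for all distinct $c,c'$ in it. Thus each pair either has a marker of size $a$ or is far apart in Euclidean distance. The parameters $K,s,\sigma,a,\mu_0$ are known, and in this section we rescale so that $\sigma=1$.

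The algorithm reads the data in disjoint batches. The first batch removes irrelevant coordinates. Every later point $x$ is split into $N=2L+1$ views
$$x^{(i)}=x+\sqrt N\,(W_i-\bar W),$$
where $W_1,\ldots,W_N$ are fresh standard Gaussian vectors with average $\bar W$. Given the cluster $k$, the views are jointly Gaussian and uncorrelated. They are therefore independent, each with law $\mathcal N(c_k,NI)$.

Put $y_i=(1,x^{(i)}/\sqrt L)$, whose conditional mean is $v_k=(1,c_k/\sqrt L)$. Tensor products of the $y_i$ estimate tensor powers of $v_k$. These tensors are too large to store, so after each factor we project onto at most $K$ dimensions.

---

**Algorithm 1** Recovery of Overlapping Sparse Cluster Centers

**Input:** $K,s,a,\mu_0$, accuracy $\varepsilon$, and order $L$ (specified in Appendix C).

1. Set $\eta=\min(\varepsilon,a)/(4\sqrt s)$. Let $J$ contain each coordinate $j$ for which the first-batch average of $\sqrt2e^{-x_j^2/2}$ is at most $1-\mu_0\eta^2/16$. Restrict all later points to $J$.
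2. Set $P_0=1$. For $i=1,\ldots,L$, using a new batch:
   - For each point, form $w=P_{i-1}(y_1\otimes\cdots\otimes y_{i-1})\otimes y_i$. Form $w'$ in the same way from $y_{L+1},\ldots,y_{L+i}$.
   - Let the rows of $Q_i$ be the top $K$ orthonormal eigenvectors of the symmetrized average of $ww'^\top$, or all of them if there are fewer.
   - Set $P_i=Q_i(P_{i-1}\otimes I)$, stored through $Q_1,\ldots,Q_i$.
3. On a last batch, form $p=P_L(y_1\otimes\cdots\otimes y_L)$ and $p'=P_L(y_{L+1}\otimes\cdots\otimes y_{2L})$. Let $\widehat A$ and $\widehat A_j$ be the symmetrized averages of $pp'^\top$ and $x^{(N)}_jpp'^\top$.
4. Set $\widehat B_j=\widehat A^{-1/2}\widehat A_j\widehat A^{-1/2}$. Draw $g\sim\mathcal N(0,I)$ and compute orthonormal eigenvectors $\widehat o_k$ of $\sum_{j\in J}g_j\widehat B_j$.

**Return** $\widehat c_{kj}=\widehat o_k^\top\widehat B_j\widehat o_k$ for $j\in J$, and $\widehat c_{kj}=0$ otherwise.

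---

## 4. Main Theoretical Result

Throughout, $C$ denotes an absolute constant that may change between occurrences. For $\varepsilon\in(0,1)$, an estimator *succeeds* if, with probability at least $0.9$, its output satisfies $\max_k\|\widehat c_k-c_k\|\le\varepsilon\sigma$ after relabeling. Put
$$\Lambda=K^{1+\sigma^2/a^2}\,\frac{s}{\mu_0\varepsilon}.$$

**Theorem 1.** *In the model of Section 3, if the centers are $a$-separated, there is an estimator that succeeds with $\Lambda^C\ln(2d)$ samples. No bound on the norms of the centers is needed.*

**Theorem 2.** *Suppose in addition that $\|c_k\|\le R$ for a known $R$, and put $\Gamma=\Lambda e^{R^2/\sigma^2}$. Then Algorithm 1 succeeds with one pass over $\Gamma^C\ln(2d)$ samples and $d\,\Gamma^C\ln(2d)$ arithmetic operations.*

A difference of two $s$-sparse vectors satisfies $\|v\|_\infty\ge\|v\|/\sqrt{2s}$. This gives the following consequence.

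**Corollary 1.** *If $s$-sparse centers have pairwise Euclidean distances at least $\Delta$, then $K^{O(1+s\sigma^2/\Delta^2)}(s/(\mu_0\varepsilon))^{O(1)}\ln(2d)$ samples suffice.*

The exponent in Theorem 1 cannot be improved by more than a logarithmic factor.

**Theorem 3.** *Let $a\le\sigma/2$, $K\ge1+\sigma^2/a^2$, $d\ge s\ge\ln K$, $\mu_0=1/(2K)$ and $\varepsilon\sigma<a/2$. An estimator that succeeds on all $a$-separated instances needs at least*
$$K^{\sigma^2/(18a^2\ln(\sigma/a))}$$
*samples.*

Both upper bounds rest on a deterministic inequality that does not involve sparsity.

**Theorem 4.** *Let $X\subset\mathbb R^d$ be an $a$-separated set of at most $K$ points. For every $z>0$,*
$$\lambda_{\min}\Big(\big(e^{-z\|c-c'\|^2}\big)_{c,c'\in X}\Big)\ \ge\ K^{-C(1+1/(za^2))}.$$

**Remark** First, the matrix in Theorem 4 can be far from diagonally dominant. For $X=\{0,e_1,\ldots,e_{K-1}\}$ and $z=1$, every entry is at least $e^{-2}$.

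Second, the proof treats the absolute values of a coefficient vector as a prior on $X$. Coordinate separation implies that the entropy of this prior is at most the sum of the entropies of its rounded coordinates. As a result, a suitable adaptive measurement of duration $t$ shrinks the entropy by a factor exponential in $t$. Analytic continuation undoes the measurement at a cost only polynomial in $t$, in the exponent. The gain exceeds the cost, so an induction on entropy closes.

## 5. Conclusions

For spherical Gaussians with known common variance and weights at least $1/\mathrm{poly}(K)$, one marker of size $\Omega(\sigma)$ per pair gives polynomial sample complexity. When $s\ge\ln K$, no smaller order of marker size does. Polynomial running time is proved here only for centers of norm $O(\sigma\sqrt{\log K})$. The constants in our exponents are very large, so we make no claim of practical efficiency. We also do not claim that the dependence on $s$ in Corollary 1 is optimal.

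## A. Proof of Theorem 4

### A.1. A trace norm and its tests

For $w\in\mathbb C^d$ and $z>0$, define the square-summable sequence
$$\psi_z(w)=e^{-z\sum_jw_j^2/2}\Big(\prod_j\frac{(\sqrt z\,w_j)^{n_j}}{\sqrt{n_j!}}\Big)_{n\in\mathbb N^d}.$$
It is an entire function of $w$. For real $c,c'$ and complex $w$,
$$\langle\psi_z(c),\psi_z(c')\rangle=e^{-z\|c-c'\|^2/2},\qquad\|\psi_z(w)\|^2=e^{2z\|\mathrm{Im}\,w\|^2}.\tag{1}$$
For a finite set $X$ and $\alpha:X\to\mathbb R$, let
$$D_z(\alpha)=\Big\|\sum_c\alpha(c)\psi_z(c)\psi_z(c)^\top\Big\|_{\rm tr}.$$
This trace norm depends on the vectors $\psi_z(c)$ only through their Gram matrix, so it is translation invariant. It obeys the triangle inequality, and $|\sum_c\alpha(c)|\le D_z(\alpha)\le\|\alpha\|_1$.

A *$t$-test* is a countable family of functions $\ell_\tau:X\to[0,1]$ with $\sum_\tau\ell_\tau=1$ such that
$$D_{z+t}(\beta)\ge\sum_\tau D_z(\beta\ell_\tau)\quad\text{for all }\beta\text{ and all }z>0.\tag{2}$$
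We view $\ell_\tau(c)$ as the probability of outcome $\tau$ given $c$. Merging outcomes preserves (2). Applying (2) twice shows that a $t$-test followed by a $t'$-test, which may depend on the first outcome, is a $(t+t')$-test.

**Lemma 1.** *$D_z$ is nondecreasing in $z$, and the following are $t$-tests:*

*(i) independent Poisson counts with means $t(c_j-b_j)^2$, $j=1,\ldots,d$, for any $b\in\mathbb R^d$;*

*(ii) any finite-valued measurable function of $c+\mathcal N(0,I/(4t))$.*

*Proof.* Let vectors $u(c)$ have Gram matrix $e^{-t\|c-c'\|^2/2}$. Let $\Pi_\tau$ be orthogonal projections summing to the identity, and put $\ell_\tau(c)=\|\Pi_\tau u(c)\|^2$.

We may compute $D_{z+t}(\beta)$ using the vectors $u(c)\otimes\psi_z(c)$. For any contractions $A_\tau$, the operator $\sum_\tau\Pi_\tau\otimes A_\tau$ is a contraction. Trace duality gives
$$D_{z+t}(\beta)\ge\sum_\tau\sum_c\beta(c)\ell_\tau(c)\,\psi_z(c)^\top A_\tau\psi_z(c).$$
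Optimizing each $A_\tau$ proves (2).

A single projection gives monotonicity. For (i), take $u(c)=\psi_t(c-b)$ and coordinate projections. For (ii), take $u(c)$ to be the square root of the density of $\mathcal N(c,I/(4t))$, and multiply by indicator functions. ∎

### A.2. Tests reduce entropy exponentially fast

Write $H$ for Shannon entropy in nats. For $f\ge0$, write $\mathrm{Ent}(f)=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$.

**Lemma 2.** *Suppose the points of $X$ have pairwise $\ell_\infty$ distances at least $1$, and let $c\sim\pi$ on $X$. For every $t>0$ there is a $t$-test whose outcome $\tau$ satisfies $H(c\mid\tau)\le2e^{-t/16}H(\pi)$.*

*Proof.* Fix a coordinate $j$. Put $Z=c_j-\mathbb Ec_j$, $v=\mathbb EZ^2$ and $U_j=\lfloor Z+1/2\rfloor$. We first show
$$H(U_j)\le4\,\mathrm{Ent}(Z^2)+12v.\tag{3}$$
We may assume $v>0$. Let $p=\min(v,1/2)$, and apply Gibbs' inequality with the law on $\mathbb Z$ proportional to $p^{k^2}$. Its normalizing constant is at most $1+4p$. Since $U_j^2\le4Z^2\mathbf 1_{|Z|\ge1/2}$,
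$$H(U_j)\le4\,\mathbb E[Z^2\mathbf 1_{|Z|\ge1/2}]\ln(1/p)+4p.$$
If $v\ge1/2$, this is at most $7v$. Otherwise $p=v$, and $\ln(1/v)\le\ln(Z^2/v)+\ln4$ whenever $|Z|\ge1/2$. Because $u\ln u\ge-1/e$,
$$\mathbb E[Z^2\ln(Z^2/v)\mathbf 1_{|Z|\ge1/2}]\le\mathrm{Ent}(Z^2)+v/e.$$
As $4/e+4\ln4+4<12$, this proves (3).

Next, $\mathrm{Ent}(f^2)\ge\mathrm{Var}(f)$ for every $f\ge0$. Indeed, normalize $\mathbb Ef^2=1$ and use $\ln f\ge1-1/f$ to get
$$\mathrm{Ent}(f^2)\ge2(1-\mathbb Ef)\ge1-(\mathbb Ef)^2.$$
Choose $b_j$ to be either $\mathbb Ec_j$ or $\min_{x\in X}x_j$, whichever makes $\mathrm{Ent}((c_j-b_j)^2)$ larger. This quantity is then at least both $\mathrm{Ent}(Z^2)$ and $v$. By separation, the vector $(U_1,\ldots,U_d)$ determines $c$. Hence
$$H(\pi)\le\sum_jH(U_j)\le16\sum_j\mathrm{Ent}\big((c_j-b_j)^2\big).\tag{4}$$

Apply the Poisson $h$-test with this $b$. The expected decrease in entropy is the mutual information $\sum_n\mathrm{Ent}(\ell_n)$, whose terms are nonnegative. Keep only the outcomes $n=e_j$, for which
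$$\ell_{e_j}(c)=h(c_j-b_j)^2e^{-h\|c-b\|^2}.$$
The functional $\mathrm{Ent}$ is homogeneous, and it is uniformly continuous on bounded sets of functions. By (4), the decrease is therefore at least $hH(\pi)/16-o(h)$. The error is uniform over all priors on the fixed set $X$, since $b$ stays in a bounded box.

Repeat this step $m$ times with $h=t/m$, each time choosing $b$ from the current posterior. The result is a $t$-test with
$$H(c\mid\tau)\le(1-h/16)^mH(\pi)+m\cdot o(h).$$
Taking $m$ large proves the lemma when $H(\pi)>0$. The case $H(\pi)=0$ is trivial. ∎

### A.3. Analytic continuation

**Lemma 3.** *Let $f$ be holomorphic with $|f|\le1$ on $\mathrm{Re}\,w>0$. If $|f|\le\delta\le1$ on $(0,r]$, where $r<1$, then $|f(1)|\le\delta^{r/2}$.*

*Proof.* The map $w\mapsto\sqrt{w^2-r^2}$ takes the half-plane slit along $(0,r]$ onto the half-plane. It sends the two sides of the slit to $[-ir,ir]$, and sends $1$ to $\sqrt{1-r^2}$. The harmonic measure of the slit at $1$ is thus $(2/\pi)\arcsin r\ge r/2$. The two-constants theorem gives the claim. ∎

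**Lemma 4.** *Let $\|\alpha\|_1=1$, $T\ge1$, $x\in\mathbb R^d$ and $q(c)=\|c-x\|^2$. Then*
$$D_T(\alpha e^{-Tq})\le D_1(\alpha)^\theta,\qquad\theta=\tfrac12(2T)^{-3/2}.$$

*Proof.* Translate so that $x=0$. For a contraction $A$, define the entire function
$$f(\lambda)=\sum_c\alpha(c)e^{-T\lambda^2\|c\|^2}\,\psi_T(\lambda c)^\top A\,\psi_T(\lambda c).$$
By (1), the term for $c$ has modulus at most
$$|\alpha(c)|\exp\big(-T\|c\|^2[(\mathrm{Re}\,\lambda)^2-3(\mathrm{Im}\,\lambda)^2]\big).$$
So $|f|\le1$ on the sector $|\arg\lambda|\le\pi/6$.

For real $0<\lambda\le(2T)^{-1/2}$, the factor $e^{-T\lambda^2q}$ is the probability of the zero outcome in a Poisson $T\lambda^2$-test. Hence
$$|f(\lambda)|\le D_{T\lambda^2}(\alpha e^{-T\lambda^2q})\le D_{2T\lambda^2}(\alpha)\le D_1(\alpha).$$
Apply Lemma 3 to $w\mapsto f(w^{1/3})$, and maximize $|f(1)|$ over $A$. ∎

### A.4. Induction on entropy

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. If the points of $X$ have pairwise $\ell_\infty$ distances at least $1$ and $\|\alpha\|_1=1$, then $D_1(\alpha)\ge e^{-C_0H(|\alpha|)}$.*

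*Proof.* Choose an absolute constant $t$ so large that, with $T=t+3$ and $\theta$ as in Lemma 4,
$$\zeta:=8e^{-t/16}\le\theta/2.$$
Set $C_1=2560(T+1)\ln(T+1)+11$ and $C_0=2C_1/\theta$. Write $\pi=|\alpha|$ and $H=H(\pi)$.

If $H\le1/4$, the largest atom has mass at least $e^{-H}$. Then
$$D_1(\alpha)\ge\Big|\sum_c\alpha(c)\Big|\ge2e^{-H}-1\ge e^{-4H},$$
which suffices. Now let $H>1/4$. By induction on the least integer $i$ with $\zeta^iH\le1/4$, we may assume the lemma for all entropies at most $\zeta H$.

Let $S=\{c:\pi(c)\ge e^{-8H}\}$. Then $|S|\le e^{8H}$, and Markov's inequality gives $\pi(S)\ge7/8$. Draw $c\sim\pi$ and make three observations, each with fresh randomness:

1. the outcome $\tau$ of the $t$-test from Lemma 2, with likelihood $\ell_\tau$;
2. the point $x\in S$ nearest to $c+\mathcal N(0,I)$, with likelihood $\ell'_x$;
3. a Poisson count $n$ with mean $(T+1)\|c-x\|^2$.

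Let $\omega=(\tau,x,n)$ have likelihood $\ell_\omega$ and posterior $\pi_\omega$. Call $\omega$ *good* if $n\le2560(T+1)H$ and $H(\pi_\omega)\le\zeta H$.

For $c\in S$, a given $x$ is selected with probability at most $e^{-\|x-c\|^2/8}$. So $\|x-c\|^2>160H$ has conditional probability at most $e^{8H-20H}<1/16$. When $\|x-c\|^2\le160H$, the bound on $n$ fails with probability at most $1/16$. Finally, $\mathbb EH(\pi_\omega)\le H(c\mid\tau)\le\zeta H/4$, so the entropy bound fails with probability at most $1/4$.

Thus $\omega$ is good with probability at least $1-\frac18-\frac1{16}-\frac1{16}-\frac14=\frac12$. Fix $x\in S$ such that the set $\Omega$ of good outcomes with this $x$ has probability at least $e^{-8H}/2$.

With $q(c)=\|c-x\|^2$, every $\omega\in\Omega$ satisfies
$$\ell_\omega=(T+1)^n\,e^{-Tq}\cdot\ell_\tau\,\ell'_x\,\frac{e^{-q}q^n}{n!}.$$
By Lemma 1, the products $\ell_\tau\ell'_xe^{-q}q^n/n!$ are likelihoods of distinct outcomes of a $(t+5/4)$-test. Since $T\ge1+t+5/4$, inequality (2) gives
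$$D_T(\alpha e^{-Tq})\ge\sum_{\omega\in\Omega}(T+1)^{-n}D_1(\alpha\ell_\omega).$$
We have $|\alpha\ell_\omega|=\Pr(\omega)\pi_\omega$, so the induction hypothesis yields $D_1(\alpha\ell_\omega)\ge\Pr(\omega)e^{-C_0\zeta H}$. Using $\ln2\le3H$, we obtain
$$D_T(\alpha e^{-Tq})\ge e^{-(C_1+C_0\zeta)H}.$$
Lemma 4 now gives $D_1(\alpha)\ge e^{-(C_1+C_0\zeta)H/\theta}\ge e^{-C_0H}$. ∎

### A.5. Completing the proof

Rescale so that $a=1$, and let $\|\alpha\|_1=1$. Put $r=\sqrt{\ln(eK)}$, $\kappa=K^{-C_0}$ and $t=8(C_0+2)$.

Let $(\ell_x)$ be the $t$-test that returns the point $x\in X$ nearest to $c+\mathcal N(0,I/(4t))$. For $c\sim|\alpha|$, the event $\|x-c\|\ge r/2$ has probability $p\le Ke^{-tr^2/8}\le\kappa/4$.

Let $\beta_x$ be the restriction of $\alpha\ell_x$ to the open ball of radius $r/2$ about $x$. Points in this ball are less than $r$ apart, so their pairwise $\ell_\infty$ distances are at least $1$. Lemma 5 gives $D_1(\beta_x)\ge\kappa\|\beta_x\|_1$. With $T_0=t+1$,
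$$D_{T_0}(\alpha)\ge\sum_x\big(\kappa\|\beta_x\|_1-\|\alpha\ell_x-\beta_x\|_1\big)=\kappa(1-p)-p\ge\kappa/2.$$

Let $F(w)=\sum_{c,c'}\alpha(c)\alpha(c')e^{-w\|c-c'\|^2}$. For real $w>0$, this is the squared Frobenius norm of the operator defining $D_w(\alpha)$. That operator has rank at most $K$, so
$$D_w(\alpha)^2/K\le F(w)\le D_w(\alpha)^2.\tag{5}$$
If $z\ge T_0$, monotonicity gives $F(z)\ge\kappa^2/(4K)$.

If $z<T_0$, note that $|F|\le1$ on the right half-plane and $F\le D_z(\alpha)^2$ on $(0,z]$. Lemma 3, applied to $F(T_0w)$, gives
$$\frac{\kappa^2}{4K}\le F(T_0)\le D_z(\alpha)^{z/T_0}.$$
By (5), in both cases $F(z)\ge K^{-C(1+1/z)}$. Since $\|\alpha\|_2\le\|\alpha\|_1=1$, the theorem follows. ∎

## B. Proof of Theorem 1

From now on $\sigma=1$, and $\varphi$ is the standard Gaussian density.

**Lemma 6.** *With a first batch of size $\Lambda^C\ln(2d)$, step 1 of Algorithm 1 has the following properties with probability at least $0.99$. The set $J$ has at most $Ks$ elements, and zeroing the coordinates outside $J$ moves each center by at most $\min(\varepsilon,a)/4$. In particular, the restricted centers are $(a/2)$-separated.*

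*Proof.* The bounded statistic $\sqrt2e^{-x_j^2/2}$ has mean $\sum_k\mu_ke^{-c_{kj}^2/4}$. This equals $1$ if all $c_{kj}$ vanish. It is at most $1-\mu_0\eta^2/8$ if some $|c_{kj}|\ge\eta$.

By Hoeffding's inequality, $C\mu_0^{-2}\eta^{-4}\ln(2d)$ samples distinguish these cases for all $j$ at once. This is at most $\Lambda^C\ln(2d)$, since $1/a\le\Lambda$. Each center then loses at most $s$ entries, all smaller than $\eta$ in magnitude. The last claim follows from $\|\cdot\|_*\le\|\cdot\|$. ∎

The next lemma passes from kernel matrices to total variation with no loss in the dimension.

**Lemma 7.** *Let $Y$ have at most $M$ points, and put $G=(e^{-\|c-c'\|^2/4})_{c,c'\in Y}$. Suppose $c_0\in Y$ and $\beta^\top G\beta\ge\gamma\beta(c_0)^2$ for all $\beta$. If $\|\alpha\|_1\le2$ and $u=\sum_c\alpha(c)\varphi(\cdot-c)$, then*
$$\|u\|_{L^1}\ge\frac{\gamma\,\alpha(c_0)^2}{32M^3}.$$

*Proof.* Translate so that $c_0=0$. For a vector $y$, put $\beta_y(c)=\alpha(c)e^{\langle y,c\rangle-\|c\|^2/4}$, so that $\beta_y(0)=\alpha(0)$. Expanding the squares gives
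$$(G\beta_y)(c)=e^{-\|c\|^2/4}\,\frac{u(y+c/2)}{\varphi(y+c/2)}.$$
Consequently,
$$\varphi(y)\,\beta_y^\top G\beta_y=\sum_c\alpha(c)\,u(y+c/2)\,e^{\frac32\langle y,c\rangle-\frac38\|c\|^2}.\tag{6}$$

Let $b=\sqrt{2\ln(2M)}$, and let $E$ be the set of $y$ with $\langle y,c\rangle\le b\|c\|$ for all $c\in Y$. A union bound gives $\int_E\varphi\ge1/2$. On $E$, each exponential in (6) is at most $e^{3b^2/2}=(2M)^3$. Integrating (6) over $E$ yields $\gamma\alpha(0)^2/2\le2(2M)^3\|u\|_{L^1}$. ∎

We use one published result. A mixture of $K$ axis-aligned Gaussians in $\mathbb R^m$ can be estimated to $L^1$ error $\delta$, with probability $0.99$, from $\widetilde O(Km/\delta^2)$ samples. The hidden factors are polylogarithmic in $K$, $m$ and $1/\delta$ (Ashtiani et al., 2020).

Apply Lemma 6, and let $X$ be the set of restricted centers. Use fresh samples to estimate the restricted density to $L^1$ error $\delta$. Choose any $K$-component identity-covariance mixture that is within $\delta$ of the estimate and has $(a/2)$-separated centers. The true mixture qualifies, so one exists. Output its centers $X'$.

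Fix $c_0\in X\setminus X'$, and let $c'\in X'$ be nearest to it in $\|\cdot\|_*$. Consider the sets
$$Y_1=X,\qquad Y_2=(X'\setminus\{c'\})\cup\{c_0\},\qquad Y_3=\{c_0,c'\}.$$
The first two have $K$ points and are $(a/4)$-separated.

Let $\Psi=\psi_{1/6}$, whose Gram kernel is $e^{-\|x-y\|^2/12}$. By Theorem 4, its Gram matrices on $Y_1$ and $Y_2$ have smallest eigenvalue at least $\lambda=K^{-C(1+1/a^2)}$. On $Y_3$ the smallest eigenvalue is $\lambda'=1-e^{-\|c_0-c'\|^2/12}$.

For each $i$, let $w_i$ be the dual basis vector of $\Psi(c_0)$ in the span of $\Psi(Y_i)$. It has inner product $1$ with $\Psi(c_0)$ and $0$ with the other members. The squared norms of $w_1,w_2,w_3$ are at most $1/\lambda$, $1/\lambda$ and $1/\lambda'$. For every $\beta$ on $X\cup X'$,
$$\beta(c_0)=\Big\langle w_1\otimes w_2\otimes w_3,\ \sum_c\beta(c)\Psi(c)^{\otimes3}\Big\rangle.$$
The vectors $\Psi(c)^{\otimes3}$ have Gram matrix $G$. By Cauchy–Schwarz, Lemma 7 applies with $\gamma=\lambda^2\lambda'$ and $M=2K$.

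Take $\alpha$ to be the difference of the two mixing measures. Then $\alpha(c_0)\ge\mu_0$, and
$$2\delta\ge\frac{\lambda^2\mu_0^2}{256K^3}\Big(1-e^{-\|c_0-c'\|^2/12}\Big).$$
For $\delta=\Lambda^{-C}$ with $C$ large, this forces $\|c_0-c'\|\le\min(\varepsilon,a)/8$.

So every point of $X$ is this close to a point of $X'$. By separation, distinct points of $X$ have distinct partners, and the matching is a bijection. Adding the error from Lemma 6 completes the proof. ∎

## C. Proof of Theorem 2

Condition on the event of Lemma 6. Write $c_k$ for the restricted centers and $m=|J|\le Ks$. Let $\lambda=K^{-C(1+1/a^2)}$ be the bound of Theorem 4 for the matrix $(e^{-\|c_k-c_l\|^2/4})$. Choose
$$L=2\lceil\log_2(2Ke^{R^2}/\lambda)\rceil.$$
Then $R^2\le L\le C\ln\Gamma$, and $\|v_k\|^2\le2$.

**Conditioning.** Entrywise powers of $(\langle c_k,c_l\rangle)$ are positive semidefinite, and $\binom LiL^{-i}\ge2^{-i}/i!$ for $i\le L/2$. Hence the Gram matrix of the tensors $v_k^{\otimes L}$ satisfies
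$$\Big(\big(1+\langle c_k,c_l\rangle/L\big)^L\Big)\succeq\Big(\sum_{i\le L/2}\frac{\langle c_k,c_l\rangle^i}{2^i\,i!}\Big)\succeq\Big(e^{\langle c_k,c_l\rangle/2}\Big)-K2^{-L/2}e^{R^2}I.$$
The matrix $(e^{\langle c_k,c_l\rangle/2})$ is the Gaussian kernel matrix multiplied on both sides by a diagonal matrix with entries at least $1$. Its smallest eigenvalue is therefore at least $\lambda$. So the Gram matrix is at least $(\lambda/2)I$.

**Sampling error.** Given the cluster $k$, the $y_i$ are independent and
$$\mathbb Ey_iy_i^\top\preceq v_kv_k^\top+(N/L)I\preceq5I.$$
Every $P_i$ has orthonormal rows and depends only on batches read before it is used. Thus each entry of $ww'^\top$, $pp'^\top$ and $x_j^{(N)}pp'^\top$ has conditional second moment at most $(R^2+N)25^L\le\Gamma^C$.

There are $L+m+1$ matrices to estimate, each of size at most $K(m+1)$. By Chebyshev's inequality, batches of size $\Gamma^C/\delta^2$ estimate all of them to operator norm error $\delta$, with probability at least $0.99$. We take $\delta$ to be a sufficiently small inverse power of $\Gamma$.

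**Compression.** At level $i$, the matrix being estimated is $M_i=\sum_k\mu_kw_kw_k^\top$, where $w_k=P_{i-1}v_k^{\otimes(i-1)}\otimes v_k$. It has rank at most $K$. By Weyl's inequality, every discarded eigenvalue of its estimate is at most $\delta$. So $u^\top M_iu\le2\delta$ for each unit vector $u$ in the discarded space, and
$$\|w_k\|^2-\|Q_iw_k\|^2\le2\delta/\mu_0.$$
The loss $e_i=\max_k(\|v_k\|^{2i}-\|P_iv_k^{\otimes i}\|^2)$ therefore satisfies $e_i\le2e_{i-1}+2\delta/\mu_0$. This gives $e_L\le2^{L+1}\delta/\mu_0\le\lambda/(4K)$.

Put $p_k=P_Lv_k^{\otimes L}$. Projection decreases the Gram matrix by a positive semidefinite matrix of trace at most $Ke_L$. So the Gram matrix of the $p_k$ is at least $(\lambda/4)I$, and they form a basis of $\mathbb R^K$.

**Diagonalization.** Step 3 estimates
$$A=\sum_k\mu_kp_kp_k^\top,\qquad A_j=\sum_k\mu_kc_{kj}p_kp_k^\top.$$
We have $(\mu_0\lambda/4)I\preceq A\preceq2^LI$ and $\|A_j\|\le R2^L$. The vectors $o_k=\sqrt{\mu_k}A^{-1/2}p_k$ are orthonormal, and
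$$B_j:=A^{-1/2}A_jA^{-1/2}=\sum_kc_{kj}\,o_ko_k^\top.$$
On symmetric matrices bounded below by $\rho I$, the inverse square root is $\frac12\rho^{-3/2}$-Lipschitz in operator norm. Hence $\|\widehat B_j-B_j\|\le\Gamma^C\delta$.

The matrix $\sum_jg_jB_j$ has eigenvalues $\langle g,c_k\rangle$. The centers are at least $a/2$ apart. So with probability at least $0.98$, these eigenvalues are $a/(100K^2)$ apart and $\|g\|_1\le100m$. The Davis–Kahan theorem then gives $\|\widehat o_k-o_k\|\le\Gamma^C\delta$, up to signs and relabeling.

Since $c_{kj}=o_k^\top B_jo_k$ and $\|B_j\|\le R$, the restricted centers are recovered to error $\Gamma^C\delta\le\varepsilon/2$. Lemma 6 adds at most $\varepsilon/4$, and the failure probabilities sum to less than $0.1$.

Each point is read once. Screening costs $O(d)$ operations per point. Applying $P_i$ to a tensor product requires only the matrices $Q_1,\ldots,Q_i$, so all other work is $\Gamma^C$. ∎

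## D. Proof of Theorem 3

Let $n=\lfloor1/a^2\rfloor\ge4$ and $m=\lfloor\ln K/\ln(n+1)\rfloor$. Then $1\le m\le s$. On the line, define the signed measure
$$\nu=2^{-n}\sum_{i=0}^n(-1)^i\binom ni\delta_{ai}.$$
The convolution $\nu*\varphi$ is $2^{-n}$ times an $n$-th finite difference of $\varphi$. The $n$-th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{n!}$, so
$$\|\nu*\varphi\|_{L^1}\le(a/2)^n\|\varphi^{(n)}\|_{L^1}\le(a/2)^n\sqrt{n!}\le2^{-n}.$$

Let $\alpha=\nu^{\otimes m}$, placed on the first $m$ coordinates. It is supported on at most $K$ points of $a\mathbb Z^m$, and $\|\alpha*\varphi\|_{L^1}\le2^{-nm}$. Its positive and negative parts $\alpha_\pm$ each have mass $1/2$. Let $c_\pm$ be their heaviest atoms.

Extend the support to a set $X\subset a\mathbb Z^m$ of $K+1$ points, and let $U$ be uniform on $X\setminus\{c_+,c_-\}$. The mixing measures $\alpha_++U/2$ and $\alpha_-+U/2$ each have $K$ centers. These are $s$-sparse and $a$-separated, with weights at least $1/(2K)$.

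The center $c_+$ of the first mixture is at distance at least $a$ from every center of the second. Hence no output is accurate for both. One sample has total variation distance at most $2^{-nm}/2$ between the two models, so a successful estimator needs at least $2^{nm}$ samples.

Finally, $n\ge1/(2a^2)$, $m\ge\ln K/(2\ln(n+1))$ and $n+1\le a^{-3}$. These give $2^{nm}\ge K^{1/(18a^2\ln(1/a))}$. ∎
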